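\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage{tcolorbox}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\B{\mathbb{B}}
\def\ve{\varepsilon}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Simple Bilevel and Simple MPEC Problems:\\ When Does the Algorithm Stop?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dempe, Dinh, Dutta and Pandit proposed to stop a proximal penalization scheme when
$\|x_k-x_{k-1}\|\le\delta\lambda_k\ve_k$, since this certifies an approximate Lagrange
multiplier rule. We ask whether this test is ever passed. For convex simple bilevel problems
in $\R^n$ it is, for every non-increasing penalty sequence and without any smoothness,
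error bound or constraint qualification. It is passed by the time $\sum\lambda_k\ve_k$
reaches $O(\delta^{-2})$, and this order is optimal already in the plane. The result
applies to simple MPEC problems through the dual gap function. The scheme which avoids the
dual gap function behaves differently: with $\ve_k=k^{-\alpha}$ it passes the test on all
finite-dimensional instances if and only if $\alpha\le 1/2$.
\end{abstract}

\section{Introduction}

In this article we study the termination of the algorithms which Dempe, Dinh, Dutta and
Pandit \cite{DDDP} developed for the simple bilevel programming problem (SBP) and the simple
MPEC problem (SMPEC). Both problems have the form
\[
\min f(x)\quad\mbox{subject to}\quad x\in S_0,
\]
where $f:\R^n\to\R$ is convex and $S_0$ is the solution set of a lower level problem posed
on a non-empty closed convex set $C\subset\R^n$. In (SBP) we have $S_0=\argmin_C g$ for a
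convex function $g:\R^n\to\R$. In (SMPEC) we have
\[
S_0=\{x\in C:\ \langle F(x),y-x\rangle\ge0\quad\forall y\in C\}
\]
for a continuous monotone map $F:\R^n\to\R^n$. We write $S_1=\argmin_{S_0}f$ and
$f^*=\min_{S_0}f$. The dual gap function
\[
g_D(x)=\sup_{y\in C}\langle F(y),x-y\rangle
\]
turns (SMPEC) into (SBP) with $g=g_D$.

In their exact form the two algorithms of \cite{DDDP} compute $x_k\in C$ from $x_{k-1}$ by
\begin{align}
\frac{x_{k-1}-x_k}{\lambda_k}&\in\partial g(x_k)+\ve_k\partial f(x_k)+N_C(x_k),\label{sbp}\\
\frac{x_{k-1}-x_k}{\lambda_k}&\in F(x_k)+\ve_k\partial f(x_k)+N_C(x_k),\label{direct}
\end{align}
respectively. (We have shifted the index of the parameters by one.) The main results of
\cite{DDDP} give conditions under which the distance $d(x_k,S_1)$ tends to zero. There
$\ve_k\downarrow0$, $\sum\ve_k=\infty$, and $\lambda_k$ stays in a compact subinterval of
$(0,\infty)$. For \eqref{direct} the map $F$ is taken to be \emph{monotone plus}, which means
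that $\langle F(x)-F(y),x-y\rangle=0$ implies $F(x)=F(y)$.

The distance to $S_1$ cannot be observed, so a stopping test is needed. Put
\[
\tau_k=\lambda_k\ve_k,\qquad T_N=\sum_{k=1}^N\tau_k,\qquad
r_k=\frac{\|x_k-x_{k-1}\|}{\tau_k}.
\]
\begin{tcolorbox}
\textbf{Stopping test.} Given a threshold $\delta>0$, the iterate $x_k$ passes the test if
$r_k\le\delta$.
\end{tcolorbox}
\noindent
Dividing \eqref{sbp} by $\ve_k$ shows that
$\partial f(x_k)+\ve_k^{-1}\partial g(x_k)+N_C(x_k)$ contains a vector of norm $r_k$. An
iterate which passes the test therefore satisfies the Lagrange multiplier rule up to
$\delta$. For $g=g_D$ this is Proposition 3.2 of \cite{DDDP}.

That proposition assumes that the test is passed. Our question is whether this ever
happens. It does not follow from $d(x_k,S_1)\to0$, since the iterates may wind towards
$S_1$ along a path of infinite length. Nor can one lean on exact multipliers, which need
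not exist. Our answer has two parts.
\begin{enumerate}
\item For \eqref{sbp}, with any non-increasing $\{\ve_k\}$ and any positive $\{\lambda_k\}$,
\begin{equation}\label{rate}
\min_{k\le N}r_k\le K_n\Bigg(\frac{d(x_0,S_1)}{T_N}+\sqrt{\frac{f^*-\inf_Cf}{T_N}}\Bigg),
\end{equation}
where $K_n$ depends on $n$ only. If $T_N\to\infty$, the iterates which fail the test have
density zero for the weights $\tau_k$. The exponent $1/2$ is optimal, and inexact steps
are allowed (Theorem \ref{main} and Proposition \ref{sharp}).
\item For \eqref{direct}, with constant $\lambda_k$ and $\ve_k=k^{-\alpha}$, we have
$r_k\to0$ if $\alpha\le1/2$. For every $\alpha\in(1/2,1]$ there is an instance satisfying
all the assumptions of \cite{DDDP} on which $r_k\to\infty$ (Theorems \ref{positive} and
\ref{negative}).
\end{enumerate}
Thus avoiding the dual gap function can cost us the termination of the algorithm.

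Let us now discuss earlier work. The penalization behind \eqref{sbp} goes back to Cabot
\cite{Cabot} and Solodov \cite{Solodov}. Multipliers generated by penalty-proximal methods
were studied by Alvarez, Carrasco and Champion \cite{ACC} under the Slater condition,
which always fails for the constraint $g(x)\le\min_Cg$. The closest estimates that we know
concern related first-order methods. They bound the residual of the regularized problem,
which corresponds to $\ve_kr_k$. Latafat et al.\ \cite[Theorem 2.3]{LTVP} bound its best
value by $O(k^{-1/2})$ for rather general sequences $\{\ve_k\}$. This decides our question
when $\sqrt k\,\ve_k\to\infty$. For $\ve_k\asymp k^{-\alpha}$, Merchav and Sabach
\cite[Proposition 8]{MS} obtain $O(k^{-(1+\alpha)/2})$ at a selected iterate, even for a
non-convex upper level. Bo\c t, Chenchene and Hulett \cite{BCH} obtain the same order, for
$\alpha<1$, with an accelerated method for monotone inclusions at the lower level.

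All these bounds are free of the dimension. After division by $\ve_k$, however, none of
them tends to zero for the classical choice $\ve_k=1/k$. With constant $\lambda_k$, the
estimate \eqref{rate} gives the same order $N^{-(1-\alpha)/2}$ for $\alpha<1$ and the order
$(\log N)^{-1/2}$ for $\alpha=1$. It also covers every other non-increasing non-summable
sequence. Its constant has to depend on $n$, because we shall see that the result is false
in Hilbert space.

The dimension enters through a geometric lemma. It belongs to the circle of ideas of
Manselli and Pucci \cite{MP} and Daniilidis et al.\ \cite{DDDL}, who bound the length of
descent curves and proximal sequences by the mean width of the convex hull of the
remaining path. We use a potential of that kind together with an induction on the
dimension, a device used for self-contracted curves by Stepanov and Teplitskaya \cite{ST}.
A related planar estimate for projections onto nested sets is due to Balasundaram,
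Mahendran and Vaze \cite{BMV}. The length bounds for descent curves do not apply to
\eqref{sbp}, where the function being minimized changes at every step and neither $f(x_k)$
nor $g(x_k)$ need be monotone.

We use the following notation. The closed unit ball is $\B$, the indicator function of $C$
is $\iota_C$, and $[t]_+=\max\{t,0\}$. For $\eta\ge0$, a vector $v$ belongs to
$\partial_\eta h(x)$ if $h(y)\ge h(x)+\langle v,y-x\rangle-\eta$ for all $y$, and
$N_C^\eta=\partial_\eta\iota_C$.

The article is organised as follows. Section 2 treats the (SBP) problem and shows by
examples that the hypotheses are needed. Section 3 applies the result to the (SMPEC)
problem by means of the dual gap function. Section 4 treats the scheme \eqref{direct}. Our
results are theoretical, and we have not tried to make the constants small.

\section{Termination for the non-smooth simple bilevel problem}

We consider the algorithm of \cite[Section 2]{DDDP}. It reduces to \eqref{sbp} when all
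the tolerances $\eta_k$ vanish.

\begin{tcolorbox}
\textbf{Algorithm for the (SBP) problem}

Step 0. Choose $x_0\in C$.

Step $k\ge1$. Given $\lambda_k>0$, $\ve_k>0$ and $\eta_k\ge0$, find $x_k\in C$ with
\[
\frac{x_{k-1}-x_k}{\lambda_k}\in\partial_{\eta_k^1}(g+\ve_kf)(x_k)+N_C^{\eta_k^2}(x_k)
\]
for some $\eta_k^1,\eta_k^2\ge0$ such that $\eta_k^1+\eta_k^2\le\eta_k$.
\end{tcolorbox}

\noindent We shall use the following hypotheses.

\smallskip
$(H_\ve)$ The sequence $\{\ve_k\}$ is non-increasing.

$(H_\tau)$ $T_N\to\infty$.

$(H_\eta)$ $\sum_{k\le N}\sqrt{\lambda_k\eta_k}=o(T_N)$.
\smallskip

An exact step is a proximal step with parameter $\tau_k$ for the function
$f+\ve_k^{-1}(g-\min_Cg)+\iota_C$. The only property of these functions that we use is that
they increase with $k$. Each step lowers the current function, and each update of $\ve_k$
raises it again. We have to show that the total rise along the path is small. The first two
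lemmas bound such a rise in terms of the length of the path. The next two remove the
length, for which we have no bound in advance.

\begin{Lemma}\label{geom}
For each $n\ge0$ there are constants $A_n\ge1$ and $b_n\ge0$ with the following property.
Let $a_k(w)=\langle w,z_k\rangle-y_k$, $k=0,\dots,N$, be affine functions on $\R^n$. Let
$w_0,\dots,w_N\in\B$ and $\Delta\ge0$ satisfy
\begin{equation}\label{order}
a_j(w_k)\le a_k(w_k)\quad(j\ge k),\qquad a_j(w_k)\le a_k(w_k)+\Delta\quad(j<k).
\end{equation}
Then for every $\theta\in(0,1]$,
\begin{equation}\label{geomineq}
\sum_{k=1}^N\big[a_{k-1}(w_k)-a_k(w_k)\big]_+\le
\theta\sum_{k=1}^N\|z_k-z_{k-1}\|+A_n\theta^{-b_n}\Delta .
\end{equation}
\end{Lemma}

\begin{proof}
We use induction on $n$. For $n=0$ the $a_k$ form a non-increasing sequence of numbers,
and the left side equals $a_0-a_N\le\Delta$.

Let $n\ge1$ and put $\Gamma=A_{n-1}(\theta/2)^{-b_{n-1}}\ge1$ and $\sigma=\theta/(8\Gamma)$.
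For a block $J=\{p,\dots,q\}$, let $c(J)$ and $\ell(J)$ be the sums on the left and on the
right of \eqref{geomineq}, taken over $p<k\le q$. Put
\[
\Delta(J)=\max_{j,k\in J}\big(a_j(w_k)-a_k(w_k)\big)\in[0,\Delta].
\]
Call $J$ \emph{flat} if all $w_k$, $k\in J$, lie within distance $\sigma$ of one affine
hyperplane.

\medskip\noindent\textbf{Case (a): $J$ is flat.}
Write the hyperplane as $h+Y$, where $Y$ is a subspace and $h\perp Y$. Let $P$ be the
orthogonal projection onto $Y$. For $k\in J$ and $w\in Y$ put
\[
w_k'=Pw_k,\qquad a_k'(w)=a_k(h+w)-\sigma\,\ell(\{p,\dots,k\}).
\]
Since $\|h+w_k'-w_k\|\le\sigma$, the values of $a_j-a_k$ at $h+w_k'$ and at $w_k$ differ by
at most $\sigma\|z_j-z_k\|$. Hence the primed data satisfy \eqref{order} with
$\Delta(J)+2\sigma\ell(J)$ in place of $\Delta$, and
\[
a_{k-1}'(w_k')-a_k'(w_k')\ge a_{k-1}(w_k)-a_k(w_k).
\]
The gradient of $a_k'$ is $Pz_k$. The induction hypothesis in $Y$, with $\theta/2$, gives
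\begin{equation}\label{flat}
c(J)\le\tfrac12\theta\ell(J)+\Gamma\big(\Delta(J)+2\sigma\ell(J)\big)
=\tfrac34\theta\ell(J)+\Gamma\Delta(J).
\end{equation}

\noindent\textbf{Case (b): $J$ is not flat.}
Consider the convex functions
\[
u_k=\max\Big\{\max_{k\le j\le N}a_j,\ \max_{0\le j\le N}a_j-\Delta\Big\},
\]
which do not depend on $J$. They are non-increasing in $k$ and satisfy $u_0-u_N\le\Delta$.
By \eqref{order} we have $u_k(w_k)=a_k(w_k)$. We claim that
\begin{equation}\label{fat}
\Delta(J)\le\sigma\ell(J)+2\cdot8^nn!\,\sigma^{-2n}\int_\B(u_p-u_q)\,dw .
\end{equation}
We may assume that $\Delta(J)>\sigma\ell(J)$. Let $j,k\in J$ attain $\Delta(J)$, and put
$\phi=a_j-u_q$. This function is concave, and $\phi\le u_p-u_q$. For $i\in J$ we have
$u_q(w_i)\le a_i(w_i)$. Hence $\phi(w_k)\ge\Delta(J)$, and for all $i\in J$,
\[
\phi(w_i)\ge(a_j-a_i)(w_i)\ge(a_j-a_i)(w_j)-2\ell(J)\ge-\Delta(J)-2\ell(J).
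\]
Let $Q$ be the convex hull of $\{w_i:i\in J\}$, and let
$s=\Delta(J)/(4\Delta(J)+4\ell(J))$, so that $\sigma/8\le s\le1/4$. By concavity,
$\phi\ge\Delta(J)/2$ on the set $(1-s)w_k+sQ\subset\B$.

As $J$ is not flat, we can choose $n+1$ of the points $w_i$ one after another, each at
distance more than $\sigma$ from the affine hull of the earlier ones. Thus
$\vol Q\ge\sigma^n/n!$. Since $u_p-u_q\ge0$ everywhere, the integral in \eqref{fat} is at
least $\frac12\Delta(J)(\sigma/8)^n\sigma^n/n!$. This proves the claim.

\medskip
We now combine the two cases. Put $p_0=0$. As long as it exists, let $p_{i+1}\le N$ be the
least index for which $J_i=\{p_i,\dots,p_{i+1}\}$ is not flat. The process ends with a flat
block $J_m=\{p_m,\dots,N\}$. For $i<m$ the block $J_i$ becomes flat when its last index is
deleted, and the last term of $c(J_i)$ is at most $\Delta(J_i)$. So \eqref{flat} gives
\[
c(J_i)\le\tfrac34\theta\ell(J_i)+2\Gamma\Delta(J_i),\qquad i=0,\dots,m.
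\]
The integrals in \eqref{fat} telescope, and $\Delta(J_m)\le\Delta$. Therefore
\[
\sum_i\Delta(J_i)\le\sigma\sum_i\ell(J_i)+\big(1+2\cdot8^nn!\,\sigma^{-2n}\vol\B\big)\Delta .
\]
Since $2\Gamma\sigma=\theta/4$, we obtain \eqref{geomineq} with $b_n=(2n+1)b_{n-1}+2n$ and a
suitable $A_n$.
\end{proof}

\begin{Lemma}\label{rise}
Let $V_0\le\dots\le V_m$ be convex functions on $\R^n$ with Lipschitz constant $L>0$. Let
$p_1,\dots,p_m\in\R^n$ satisfy $V_m(p_i)-V_0(p_i)\le B$. Then for every $\theta\in(0,1]$,
\[
\sum_{i=1}^m\big(V_i(p_i)-V_{i-1}(p_i)\big)\le
\theta L\sum_{i=1}^{m-1}\|p_{i+1}-p_i\|+A_n\theta^{-b_n}B .
\]
\end{Lemma}

\begin{proof}
By scaling we may take $L=1$. Let $(U_k,z_k)$ run through the list
\[
(V_0,p_1),\ (V_1,p_1),\ (V_1,p_2),\ (V_2,p_2),\ \dots,\ (V_{m-1},p_m),\ (V_m,p_m).
\]
Put $y_k=U_k(z_k)$ and choose $w_k\in\partial U_k(z_k)\subset\B$. The subgradient inequality
gives $a_j(w_k)-a_k(w_k)\le U_k(z_j)-U_j(z_j)$, so \eqref{order} holds with $\Delta=B$. The
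passage from $(V_{i-1},p_i)$ to $(V_i,p_i)$ contributes $V_i(p_i)-V_{i-1}(p_i)$ to the left
side of \eqref{geomineq}.
\end{proof}

The next three results concern the following general setting. Let
$0\le\Phi_1\le\dots\le\Phi_N$ be proper, lower semicontinuous convex functions on $\R^n$, and
let $\bar x$ satisfy $\Phi_N(\bar x)\le M<\infty$. Let $\tau_k>0$, and suppose that
\begin{equation}\label{abstract}
x_k=x_{k-1}-\tau_kq_k+\xi_k,\qquad q_k\in\partial\Phi_k(x_k),\qquad k=1,\dots,N,
\end{equation}
where the $\xi_k$ are arbitrary error vectors. Put
\[
T=\sum_{k=1}^N\tau_k,\qquad D=\|x_0-\bar x\|+\sum_{k=1}^N\|\xi_k\|.
\]
Expanding $\|x_k-z+\tau_kq_k\|^2$ we get, for every $z$,
\[
\|x_k-z\|^2\le\big(\|x_{k-1}-z\|+\|\xi_k\|\big)^2+2\tau_k\big(\Phi_k(z)-\Phi_k(x_k)\big).
\]
Suppose that $\beta\ge0$ and $\Phi_j(z)-\Phi_j(x_j)\le\beta$ for $a<j\le k$. Since
$\sqrt{(u+v)^2+w}\le u+\sqrt{v^2+w}$ for $u,v,w\ge0$, induction gives
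\begin{equation}\label{fejer}
\|x_k-z\|\le\|x_a-z\|+\sum_{a<j\le k}\|\xi_j\|+\Big(2\beta\sum_{a<j\le k}\tau_j\Big)^{1/2}.
\end{equation}

Fix $\kappa>0$ and call an index $k$ \emph{slow} if $\|q_k\|\le\kappa$. We shall work with the
Pasch--Hausdorff envelopes
\[
V_k(x)=\min_z\big\{\Phi_k(z)+2\kappa\|x-z\|\big\}.
\]
They are convex, $2\kappa$-Lipschitz and non-decreasing in $k$, and $0\le V_k\le\Phi_k$. If
$k$ is slow, the affine minorant $\Phi_k(x_k)+\langle q_k,\cdot-x_k\rangle$ of $\Phi_k$ is
also a minorant of $V_k$. Hence
\begin{equation}\label{slow}
V_k(x_k)=\Phi_k(x_k)\quad\mbox{and}\quad q_k\in\partial V_k(x_k)\qquad\mbox{for slow }k.
\end{equation}
Between two slow indices the path may be very long. The following lemma controls this
whole piece by the rise of the envelope at a single point.

\begin{Lemma}\label{excursion}
Let $a<b$ be slow indices, and put
\[
t=\sum_{a<k\le b}\tau_k,\qquad e=\sum_{a<k\le b}\|\xi_k\|,\qquad
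c=\max_{a\le k\le b}\big(V_b(x_k)-V_a(x_k)\big).
\]
Then for every $\omega\in(0,1]$,
\begin{align}
\diam\{x_a,\dots,x_b\}&\le 6c/\kappa+4\kappa t+4e,\label{exc1}\\
\tau_b\|q_b\|^2&\le V_a(x_a)-V_b(x_b)+2\omega\kappa^2t+2c/\omega+2\kappa e.\label{exc2}
\end{align}
\end{Lemma}

\begin{proof}
Let $z$ attain the minimum defining $V_b(x_a)$. By \eqref{slow},
\[
\Phi_b(z)+2\kappa\|z-x_a\|\le\Phi_a(x_a)+c.
\]
Since $a$ is slow, $\Phi_k(x)\ge\Phi_a(x_a)-\kappa\|x-x_a\|$ for all $x$ and all $k\ge a$.
These two inequalities give $\|z-x_a\|\le c/\kappa$. With
$\rho=\max_{a\le k\le b}\|x_k-z\|$ they also give, for $a<k\le b$,
\[
\Phi_k(z)-\Phi_k(x_k)\le c-2\kappa\|z-x_a\|+\kappa\|x_k-x_a\|\le c+\kappa\rho .
\]
Now \eqref{fejer} yields
\[
\rho\le\frac c\kappa+e+\sqrt{2t(c+\kappa\rho)}\le
\frac c\kappa+e+\kappa t+\frac{c+\kappa\rho}{2\kappa}.
\]
Thus $\rho\le3c/\kappa+2\kappa t+2e$, which proves \eqref{exc1}.

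For \eqref{exc2} put $\mu=\omega t$ and consider the Huber function
\[
H(u)=\begin{cases}\|u\|^2/(2\mu),&\|u\|\le2\kappa\mu,\\
2\kappa\|u\|-2\kappa^2\mu,&\|u\|>2\kappa\mu.\end{cases}
\]
The function $W(x)=\min_z\{\Phi_b(z)+H(x-z)\}$ is finite and convex, and
\begin{equation}\label{sandwich}
V_b-2\kappa^2\mu\le W\le V_b .
\end{equation}
Let $a<k<b$, let $z$ now attain $W(x_k)$, and let $w\in\partial W(x_k)$. The differentiable
function $\Phi_b(z)+H(\cdot-z)$ lies above $W$ and touches it at $x_k$. Therefore
\[
w=\nabla H(x_k-z)=\frac{x_k-z}{\max\{\mu,\ \|x_k-z\|/(2\kappa)\}}.
\]
Since $\Phi_k(z)\le\Phi_b(z)\le W(x_k)\le V_b(x_k)$, we have
\[
\langle q_k,x_k-z\rangle\ge\Phi_k(x_k)-\Phi_k(z)\ge V_a(x_k)-V_b(x_k)\ge-c .
\]
Hence $\langle w,q_k\rangle\ge-c/\mu$. As $\|w\|\le2\kappa$, it follows that
\[
W(x_k)-W(x_{k-1})\le\langle w,x_k-x_{k-1}\rangle\le\tau_kc/\mu+2\kappa\|\xi_k\|.
\]
We add these inequalities and use \eqref{sandwich} together with
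$V_b(x_a)\le V_a(x_a)+c$. This gives
\[
V_b(x_{b-1})\le V_a(x_a)+c+2\omega\kappa^2t+c/\omega+2\kappa\big(e-\|\xi_b\|\big).
\]
On the other hand \eqref{slow} gives
$V_b(x_{b-1})\ge V_b(x_b)+\tau_b\|q_b\|^2-\kappa\|\xi_b\|$, and \eqref{exc2} follows.
\end{proof}

\begin{Lemma}\label{energy}
There are constants $A_n'$ and $b_n'$, depending only on $n$, such that for all $\kappa>0$
and $\omega\in(0,1]$,
\[
\sum_{\|q_k\|\le\kappa}\tau_k\|q_k\|^2\le5\omega\kappa^2T+A_n'\omega^{-b_n'}(M+\kappa D).
\]
\end{Lemma}

\begin{proof}
Put $R=D+\sqrt{2MT}$ and $B=M+2\kappa R$. By \eqref{fejer} we have $\|x_k-\bar x\|\le R$ for
all $k$. Hence $0\le V_j(x_k)\le B$ for all $j$ and $k$.

Let $k_0<\dots<k_m$ be the slow indices; if there are none, there is nothing to prove. Let
$c_i$ be the number $c$ of Lemma \ref{excursion} for the pair $k_{i-1}<k_i$, let $p_i$ be an
iterate at which it is attained, and put $S=\sum_{i=1}^mc_i$. Passing from $p_i$ to
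$p_{i+1}$ through $x_{k_i}$ and using \eqref{exc1}, we get
\[
\sum_i\|p_{i+1}-p_i\|\le12S/\kappa+8\kappa T+8R.
\]
Apply Lemma \ref{rise} to $V_{k_0},\dots,V_{k_m}$ with $L=2\kappa$ and $\theta=\omega^2/48$.
With $\Gamma=A_n(48/\omega^2)^{b_n}$ it gives
$S\le S/2+\omega^2(\kappa^2T+\kappa R)/3+\Gamma B$, so that
\[
S\le\omega^2(\kappa^2T+\kappa R)+2\Gamma B.
\]
The first slow index satisfies
$\tau_{k_0}\|q_{k_0}\|^2\le\kappa\|x_{k_0-1}-x_{k_0}+\xi_{k_0}\|\le3\kappa R$. For the others
we add up \eqref{exc2}, in which the values of the envelopes telescope. With
$P=9\Gamma/\omega$ we obtain
\[
\sum_{i=0}^m\tau_{k_i}\|q_{k_i}\|^2\le B+2\omega\kappa^2T+\frac{2S}\omega+5\kappa R
\le4\omega\kappa^2T+PB .
\]
Finally $2P\kappa\sqrt{2MT}\le\omega\kappa^2T+2P^2M/\omega$, and therefore
\[
PB\le\omega\kappa^2T+3P^2\omega^{-1}(M+\kappa D).\qedhere
\]
\end{proof}

\begin{Theorem}\label{general}
For every $n$ and every $\theta\in(0,1]$ there is a constant $K_0(n,\theta)$ such that, in
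the setting \eqref{abstract}, for all $\delta>0$,
\[
\sum_{\|q_k\|>\delta}\tau_k\le\theta T+K_0(n,\theta)\Big(\frac D\delta+\frac M{\delta^2}\Big).
\]
\end{Theorem}

\begin{proof}
For $j\ge1$ apply Lemma \ref{energy} with $\kappa=2^j\delta$ and $\omega=\theta/(40j^2)$, and
divide by $\kappa^2/4$. This gives
\[
\sum_{2^{j-1}\delta<\|q_k\|\le2^j\delta}\tau_k\le\frac{\theta T}{2j^2}
+\frac{4A_n'}{2^j}\Big(\frac{40j^2}\theta\Big)^{b_n'}
\Big(\frac D\delta+\frac M{\delta^2}\Big).
\]
Now sum over $j$, using $\sum j^{-2}<2$ and $\sum j^{2b_n'}2^{-j}<\infty$.
\end{proof}

We can now prove our main result on the (SBP) problem.

\begin{Theorem}\label{main}
Assume that $S_1\ne\emptyset$, that $f$ is bounded below on $C$, and that $(H_\ve)$ holds.
Put
\[
M=f^*-\inf_Cf,\qquad D_N=d(x_0,S_1)+\sum_{k=1}^N\sqrt{\lambda_k\eta_k}.
\]
Then any sequence generated by the algorithm satisfies, for all $N$, $\delta>0$ and
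$\theta\in(0,1]$,
\begin{equation}\label{mainineq}
\sum_{k\le N,\ r_k>\delta}\tau_k\le\theta T_N+
K(n,\theta)\Big(\frac{D_N}\delta+\frac M{\delta^2}\Big),
\end{equation}
where $K(n,\theta)$ depends only on $n$ and $\theta$. In particular, with $K_n=4K(n,1/2)$,
\begin{equation}\label{minineq}
\min_{k\le N}r_k\le K_n\Big(\frac{D_N}{T_N}+\sqrt{\frac M{T_N}}\Big).
\end{equation}
If $(H_\tau)$ and $(H_\eta)$ also hold, then for every $\delta>0$ the stopping test is passed
infinitely often, and
\[
\lim_{N\to\infty}\frac1{T_N}\sum_{k\le N,\ r_k\le\delta}\tau_k=1 .
\]
\end{Theorem}

\begin{proof}
Let $\bar x$ be the projection of $x_0$ onto $S_1$, and put
\[
\Phi_k=f-\inf_Cf+\ve_k^{-1}\big(g-\min_Cg\big)+\iota_C .
\]
These functions are non-negative and non-decreasing in $k$, and $\Phi_k(\bar x)=M$.

Let $\hat x_k$ be the exact proximal point of $x_{k-1}$ for $\tau_k\Phi_k$, and let
$\hat x_0=x_0$. Then $q_k=(x_{k-1}-\hat x_k)/\tau_k$ belongs to $\partial\Phi_k(\hat x_k)$.
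The algorithm gives $(x_{k-1}-x_k)/\tau_k\in\partial_{\eta_k/\ve_k}\Phi_k(x_k)$. Adding the
two subgradient inequalities we find
\[
\|x_k-\hat x_k\|\le e_k:=\sqrt{\lambda_k\eta_k}.
\]
Thus $\{\hat x_k\}$ satisfies \eqref{abstract} with $\xi_k=x_{k-1}-\hat x_{k-1}$, and
$D\le D_N$.

We have $r_k\le\|q_k\|+e_k/\tau_k$. So $r_k>\delta$ implies that $\|q_k\|>\delta/2$ or
$\tau_k<2e_k/\delta$. Theorem \ref{general} now gives \eqref{mainineq} with $K=4K_0+2$.

If $0<\delta<\min_{k\le N}r_k$, the left side of \eqref{mainineq} is $T_N$. The choice
$\theta=1/2$ then gives $T_N\le K_n\max\{D_N/\delta,M/\delta^2\}$, which implies
\eqref{minineq}. For the last assertion, divide \eqref{mainineq} by $T_N$, let
$N\to\infty$, and then let $\theta\to0$.
\end{proof}

For a constant sequence $\{\ve_k\}$ and a compact set $C$, the exact algorithm is the
proximal point method, and $r_N\le\diam C/T_N$ by G\"uler \cite{Guler}. One might hope for
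the same order here. The next proposition shows that the square root in \eqref{minineq}
is needed even when $C$ and $f$ are fixed.

\begin{Proposition}\label{sharp}
Let $C=[0,1]^2$, let $f(x)$ be the second coordinate of $x$, and let $x_0=0$, $\lambda_k=1$
and $\eta_k=0$. Let $\delta=1/(3m)$ for an integer $m\ge1$. Then there are a polyhedral convex
function $g$ and numbers $\ve_1\ge\dots\ge\ve_N>0$ such that $T_N=1/(3\delta^2)$ and
$r_k>\delta$ for all $k\le N$.
\end{Proposition}

\begin{proof}
We make the iterates follow the zigzag with vertices $p_j=(j\bmod2,\ j/m)$, $0\le j\le m$.
For $1\le j\le m$ put
\[
w_j=-(0,1)-\delta(p_j-p_{j-1}),\qquad h=\frac1m+\frac\delta{m^2}\ge3\delta,\qquad s=h+\delta .
\]
Then $\langle w_j,p_i-p_j\rangle$ equals $(j-i)h$ if $j-i$ is even, and $(j-i)h+\delta$ if
$j-i$ is odd. We claim that
\[
\langle w_j,p_i-p_j\rangle\le s(2^{j-i}-1),
\]
with equality for $i=j-1$ and $i=j$. Indeed, for $i<j$ the left side is at most $(j-i)s$. For
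$i=j+1$ it is $\delta-h\le-s/2$. For $i\ge j+2$ it is at most $\delta-2h\le-s$.

Let $g=\max_jG_j$, where $G_j(x)=2^{-j}(s+\langle w_j,x-p_j\rangle)$. By the claim,
$g(p_i)=s2^{-i}$, and $g=G_j$ at $p_{j-1}$ and at $p_j$. By convexity $g=G_j$ on the segment
between these points. So $2^{-j}w_j$ is a subgradient of $g$ on that segment.

For $j=1,\dots,m$ in turn, use $\ve_k=2^{-j}$ for $2^j/\delta$ consecutive steps. Then
\eqref{sbp} holds with
\[
x_k-x_{k-1}=-2^{-j}\big(w_j+(0,1)\big)=2^{-j}\delta(p_j-p_{j-1}),
\]
and these steps lead from $p_{j-1}$ to $p_j$. Hence $r_k=\delta\|p_j-p_{j-1}\|>\delta$ and
$T_N=m/\delta$.
\end{proof}

We close the section with three examples in which $\liminf r_k>0$. In each of them
$\lambda_k=1$, $\ve_k\to0$ and $\sum\ve_k=\infty$.
\begin{enumerate}[(a)]
\item \emph{The hypothesis $(H_\ve)$ is needed.} Let $C=[-1,1]$, $f(x)=x$ and $g(x)=x^2/2$.
The points $x_k=-(5+(-1)^k)/(k+10)$ satisfy \eqref{sbp} with $\ve_k=x_{k-1}-2x_k>0$. Here
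$k|x_k-x_{k-1}|\to2$, while $k\ve_k$ tends to $2$ for odd $k$ and to $8$ for even $k$. Thus
$\liminf r_k=1/4$.

\item \emph{In $(H_\eta)$ one cannot replace $o$ by $O$.} Keep $C$ and $g$, and let $f=0$,
$\ve_k=1/(k+1)$ and $\eta_k=8\ve_k^2$. We have $v\in\partial_\eta g(x)$ if and only if
$(v-x)^2\le2\eta$. So $x_k=(-1)^k/(k+1)$ is a run of the algorithm, and $r_k\ge2$. In
particular the condition $\sum\eta_k<\infty$, which is used for convergence in \cite{DDDP},
does not ensure termination.

\item \emph{Finite dimension is needed.} In $\ell^2$ let $f=0$ and
$g(x)=\frac12\sum_{i\ge1}2^{-i}x(i)^2$. Let $x_0(i)=i^{-2/3}$, and let $C$ be a large ball
centred at the origin. Then \eqref{sbp} gives $x_k(i)=(1+2^{-i})^{-k}i^{-2/3}$. A coordinate
with $k\le2^i\le2k$ shows that
$\|x_k-x_{k-1}\|\ge(2\mathrm ek)^{-1}(\log_22k)^{-2/3}$. For
$\ve_k=1/((k+1)\log(k+1))$ we get $r_k\to\infty$.
\end{enumerate}

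\section{SMPEC, Dual Gap Function and Approximate Multipliers}

In this section $C$ is compact, as in \cite[Section 3]{DDDP}. Then $S_0$ and $S_1$ are
non-empty, and $g_D$ is a finite convex function. It is non-negative on $C$, and by Minty's
lemma its zeros in $C$ are exactly the points of $S_0$.

The stopping test by itself does not control feasibility, for which $\ve_k$ must also be
small. It therefore matters that Theorem \ref{main} can be restarted at any index.

\begin{Proposition}\label{gap}
Consider (SMPEC) with $C$ compact, and put $D=\diam C$ and $M=f^*-\min_Cf$. Let $\{x_k\}$ be
generated by \eqref{sbp} with $g=g_D$. Assume $(H_\ve)$, $(H_\tau)$ and $\ve_k\to0$.
\begin{enumerate}[(i)]
\item If $T_N-T_j>K_n\max\{D/\delta,M/\delta^2\}$, then the test is passed at some index $k$
with $j<k\le N$. At such an index,
\[
f(x_k)\le f^*+\delta D,\qquad g_D(x_k)\le\ve_k(M+\delta D).
\]
\item Along a subsequence, $x_k$ converges to a solution of (SMPEC), and
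\[
d\big(0,\ \partial f(x_k)+\ve_k^{-1}\partial g_D(x_k)+N_C(x_k)\big)\to0,\qquad
\ve_k^{-1}g_D(x_k)\to0 .
\]
\end{enumerate}
\end{Proposition}

\begin{proof}
The first assertion is \eqref{mainineq} with $\theta=1/2$, applied to the run that starts at
$x_j$. The function $f+\ve_k^{-1}g_D+\iota_C$ has a subgradient of norm $r_k$ at $x_k$.
Comparison with a point of $S_1$ gives
\begin{equation}\label{cert}
f(x_k)+\ve_k^{-1}g_D(x_k)\le f^*+r_kD,
\end{equation}
and the rest of (i) follows.

By (i) and compactness there is a subsequence with $r_k\to0$ and $x_k\to\tilde x\in C$. From
\eqref{cert} we get $g_D(\tilde x)=0$ and $f(\tilde x)\le f^*$, so $\tilde x\in S_1$. Hence
$f(x_k)\to f^*$ along the subsequence, and \eqref{cert} gives $\ve_k^{-1}g_D(x_k)\to0$.
\end{proof}

Thus every run contains a sequence along which the multiplier rule and complementary
slackness hold in the limit, whether or not (SMPEC) has a Lagrange multiplier.

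\section{Termination for the simple MPEC problem}

We now turn to the algorithm of \cite[Section 4]{DDDP}, which uses $F$ in place of
$\partial g_D$. We take exact steps and the usual choice of parameters.

\begin{tcolorbox}
\textbf{Algorithm for the simple MPEC problem}

Step 0. Choose $x_0\in C$, $\lambda>0$ and $\alpha\in(0,1]$.

Step $k\ge1$. Let $x_k\in C$ be the unique solution of \eqref{direct} with
$\lambda_k=\lambda$ and $\ve_k=k^{-\alpha}$.
\end{tcolorbox}

For constant $f$ this is the proximal point method, whose steps have length $O(k^{-1/2})$ by
Br\'ezis and Lions \cite{BL}. We first show that the penalty term preserves this order. The
inequality \eqref{second} below is a discrete form of an estimate which also underlies the
energy functions in \cite{BCH}. We do not need $F$ to be monotone plus here.

\begin{Theorem}\label{positive}
Let $F$ be continuous and monotone, let $f$ be convex and coercive, and let
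$S_0\ne\emptyset$. Then $\|x_k-x_{k-1}\|=O(k^{-1/2})$. If $\alpha\le1/2$, then $r_k\to0$.
\end{Theorem}

\begin{proof}
Put $v_k=x_k-x_{k-1}$. Choose $u_k\in\partial f(x_k)$ such that
$-v_k/\lambda-\ve_ku_k\in(F+N_C)(x_k)$. Every $z\in S_1$ is a zero of the monotone operator
$F+N_C$. Together with the convexity of $f$ this gives
\begin{equation}\label{vifejer}
\|x_k-z\|^2\le\|x_{k-1}-z\|^2+2\tau_k\big(f^*-f(x_k)\big).
\end{equation}
So either $x_k$ lies in the bounded set $\{f\le f^*\}$, or $\|x_k-z\|\le\|x_{k-1}-z\|$. Hence
$\{x_k\}$ is bounded.

Monotonicity at the points $x_k$ and $x_{k+1}$ gives
\begin{equation}\label{second}
\begin{split}
\langle v_{k+1}-v_k,v_{k+1}\rangle&\le\lambda\langle\ve_ku_k-\ve_{k+1}u_{k+1},v_{k+1}\rangle\\
&\le\lambda(\ve_k-\ve_{k+1})\big(f(x_{k+1})-f(x_k)\big).
\end{split}
\end{equation}
The numbers $\ve_k-\ve_{k+1}$ are positive, decreasing and at most $k^{-1-\alpha}$, and
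$\{f(x_k)\}$ is bounded. Summation by parts therefore yields a constant $L$ with
\begin{equation}\label{abel}
\|v_l\|^2+\sum_{k=j}^{l-1}\|v_{k+1}-v_k\|^2\le\|v_j\|^2+L^2j^{-1-\alpha}\qquad(j\le l).
\end{equation}

Let $i\ge2$, $N=4^i$ and $m=2^{i-2}$. Divide $\{N,\dots,2N-1\}$ into $16m$ blocks of $m$
consecutive indices. By \eqref{abel}, on one block $\{j,\dots,j+m-1\}$ the sum of the terms
$\|v_{k+1}-v_k\|^2$ is at most $(\|v_N\|^2+L^2N^{-1-\alpha})/(16m)$. By the Cauchy--Schwarz
inequality, every $k$ in this block satisfies
\[
\|v_k-v_j\|\le\tfrac14\big(\|v_N\|+LN^{-(1+\alpha)/2}\big).
\]
The mean of $v_k$ over the block has norm $\Omega_i/m$, where
$\Omega_i=\|x_{j+m-1}-x_{j-1}\|$. This bounds $\|v_j\|$. Using \eqref{abel} once more we get
\[
\|v_{4N}\|\le\Omega_i/m+\tfrac14\|v_N\|+\tfrac54LN^{-(1+\alpha)/2}.
\]
In terms of $s_i=2^i\|v_{4^i}\|$ this reads
\begin{equation}\label{recursion}
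s_{i+1}\le\tfrac12s_i+8\Omega_i+\tfrac52L2^{-i\alpha}.
\end{equation}
Since $\{\Omega_i\}$ is bounded, so is $\{s_i\}$. By \eqref{abel} we get
$\|v_k\|=O(k^{-1/2})$. For the second assertion we distinguish two cases.

\medskip\noindent\textbf{Case (a): $\alpha<1/2$.} Then $r_k=O(k^{\alpha-1/2})\to0$.

\medskip\noindent\textbf{Case (b): $\alpha=1/2$.}
By \eqref{recursion} and \eqref{abel} it suffices to show that $\Omega_i\to0$. Since
$v_k\to0$ and $\{u_k\}$ is bounded, every accumulation point of $\{x_k\}$ is a zero of
$F+N_C$, that is, a point of $S_0$. In particular $\liminf f(x_k)\ge f^*$.

Next we show that $h_k=d(x_k,S_1)$ tends to zero. Let $\gamma>0$. By compactness there is
$\beta>0$ such that $f(x_k)\ge f^*+\beta$ for all large $k$ with $h_k\ge\gamma$. For these
$k$, \eqref{vifejer} gives $h_k^2\le h_{k-1}^2-2\beta\tau_k$. Since $\sum\tau_k=\infty$, we
have $h_k<\gamma$ for arbitrarily large $k$. The same inequality then prevents a return to
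$[\gamma,\infty)$. Thus $h_k\to0$.

The sum of $\tau_k$ over the chosen block is at most $\lambda m/\sqrt N=\lambda/4$. We add up
\eqref{vifejer} over the block, taking for $z$ the projection of $x_{j-1}$ onto $S_1$. This
gives
\[
\Omega_i\le h_{j-1}+\Big(h_{j-1}^2+\frac\lambda2\sup_{k\ge N}[f^*-f(x_k)]_+\Big)^{1/2}\to0.
\qedhere
\]
\end{proof}

We now show that the value $1/2$ is optimal. Gu and Yang \cite{GY} used a slow planar
rotation to attain the order $k^{-1/2}$ at one prescribed index, and Davis and Yin \cite{DY}
used infinitely many planar rotations to obtain slow decay in Hilbert space. We need a single
map in finite dimension whose steps are long at \emph{every} index. The following lemma
places infinitely many rotations in one plane, at different radii. We identify $\R^2$ with
$\mathbb C$.

\begin{Lemma}\label{rotor}
Let $0<\phi_1\le1/4$ and $0<\phi_{j+1}\le\phi_j/2$. Put $\rho_0=1$ and
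$\rho_j=\phi_1\cdots\phi_j$. There is a Lipschitz continuous, strictly monotone map
$A:\mathbb C\to\mathbb C$ with $A(0)=0$ for which the sequence defined by $z_0=1$ and
$z_{k-1}=z_k+A(z_k)$ satisfies $|z_k|\le1$ and
\[
|z_k-z_{k-1}|\ge\rho_j/4\qquad\mbox{whenever }\ 12k\phi_j^2\le1 .
\]
\end{Lemma}

\begin{proof}
For $t>0$ put $s(t)=[1-t^{-2}]_+$. Define $G(0)=0$ and
\[
G(z)=\Big(\frac{2s(t)}t+\mathrm i\,s(t)^2\Big)z,\qquad t=|z|.
\]
This map is continuous and vanishes on the unit disc. For $t>1$ its Jacobian in the polar
frame is
\[
\begin{pmatrix}4/t^3&-s^2\\ s^2+4s/t^2&2s/t\end{pmatrix}.
\]
This matrix is bounded. Its symmetric part has a positive diagonal and determinant
$4s(2-s)/t^4>0$. Integration along segments shows that $G$ is Lipschitz and monotone, with
strict inequality for any two distinct points which are not both in the unit disc. Since
$\sum\phi_l<\infty$ and $\rho_l\to0$, the map
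\[
A(z)=\sum_{l\ge1}\phi_l\rho_l\,G(z/\rho_l)
\]
is Lipschitz and strictly monotone. By Minty's theorem the points $z_k$ are well defined, and
they are non-zero because $A(0)=0$.

We can write $A(z)=(a(t)+\mathrm i\,b(t))z$, where
\[
t\,a(t)=2\sum_l\phi_l\rho_l\,s(t/\rho_l)\ge0,\qquad b(t)=\sum_l\phi_l\,s(t/\rho_l)^2 .
\]
Since $1\le|1+a+\mathrm ib|\le1+a+b^2/2$, we have, with $t=|z_k|$,
\[
0\le|z_{k-1}|-|z_k|\le t\,a(t)+t\,b(t)^2/2 .
\]
If $t\le\rho_{j-1}$, the terms with $l<j$ vanish. In that case
$t\,a(t)\le4\phi_j^2\rho_{j-1}$ and $b(t)\le2\phi_j$, so that
$|z_{k-1}|-|z_k|\le6\phi_j^2\rho_{j-1}$. By induction on $k$,
\[
|z_k|\ge\rho_{j-1}(1-6k\phi_j^2).
\]
Now let $12k\phi_j^2\le1$. Then $|z_k|\ge\rho_{j-1}/2$, and hence
$s(|z_k|/\rho_j)\ge1-4\phi_j^2\ge3/4$. Consequently
\[
|z_k-z_{k-1}|=|A(z_k)|\ge b(|z_k|)\,|z_k|\ge\tfrac9{32}\phi_j\rho_{j-1}\ge\rho_j/4 .\qedhere
\]
\end{proof}

One such map gives good bounds only near the sparse times $\phi_j^{-2}$. Finitely many maps
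with interlaced times fill the gaps.

\begin{Theorem}\label{negative}
Let $\lambda>0$ and $1/2<\alpha\le1$. Choose an integer $m\ge1$ with
\[
\alpha_m:=\frac{(m+1)^{1+1/m}}{2m}<\alpha,
\]
which is possible since $\alpha_m\to1/2$. Then in $\R^{2m+1}$ there are a compact convex set
$C$, a Lipschitz continuous monotone plus map $F$, a differentiable coercive convex function
$f$ and a point $x_0\in C$ for which the algorithm gives
\[
\inf_kr_k>0\qquad\mbox{and}\qquad r_k\to\infty .
\]
Hence for all small $\delta$ the stopping test is never passed. For $\ve_k=1/k$ this happens
in $\R^9$.
\end{Theorem}

\begin{proof}
Put $q=m+1$ and $\gamma_i=4^{-q^{i/m}}$ for $i\ge0$. For $l=0,\dots,m-1$ let $A_l$ be the map
of Lemma \ref{rotor} for the sequence $\phi_j=\gamma_{l+(j-1)m}$. Here $\phi_{j+1}=\phi_j^q$,
so the lemma applies, and
\begin{equation}\label{rho}
\rho_j=\phi_j^{\,1+q^{-1}+\dots+q^{1-j}}\ge\phi_j^{\,q/m}.
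\end{equation}
Write $x=(z^0,\dots,z^{m-1},y)\in\mathbb C^m\times\R$. Let $C$ be the set on which all these
components have modulus at most one. Let $x_0=(1,\dots,1)$ and
\[
F(x)=\lambda^{-1}\big(A_0(z^0),\dots,A_{m-1}(z^{m-1}),0\big),\qquad
f(x)=y^2+\sum_l\big[|z^l|-1\big]_+^2 .
\]
The map $F$ is monotone plus because each $A_l$ is strictly monotone. We have
$S_0=\{0\}\times[-1,1]$ and $S_1=\{0\}$. The $m$ sequences of Lemma \ref{rotor}, together
with $y_k=y_{k-1}/(1+2\tau_k)$, stay in $C$ and satisfy \eqref{direct} with the normal vector
zero. They therefore form the run of the algorithm.

Let $k\ge2$, and let $i$ be the least index with $\gamma_i\le(12k)^{-1/2}$. Then $i\ge1$, and
\[
\gamma_i=\gamma_{i-1}^{\,q^{1/m}}>(12k)^{-q^{1/m}/2}.
\]
The number $\gamma_i$ is some $\phi_j$ for one of the maps $A_l$. Lemma \ref{rotor} and
\eqref{rho} give
\[
\|x_k-x_{k-1}\|\ge\tfrac14\gamma_i^{\,q/m}\ge\tfrac14(12k)^{-\alpha_m}.
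\]
Also $x_1\ne x_0$, by the lemma with $\phi_1=\gamma_0$. Since $\tau_k=\lambda k^{-\alpha}$ and
$\alpha>\alpha_m$, both assertions on $r_k$ follow. Finally $\alpha_4=5^{5/4}/8<1$.
\end{proof}

This instance satisfies all the assumptions of \cite[Theorem 4.1]{DDDP}, so its iterates
converge to the unique solution. Proposition \ref{gap} applies to the same data and the same
parameters. Hence on this instance the scheme with the dual gap function stops for every
threshold, while the scheme without it never stops once the threshold is small.

\section{Conclusion}

In finite dimension the stopping test of \cite{DDDP} is passed whenever the lower level is
written as a convex minimization problem, the steps are accurate enough, and the penalty
sequence is non-increasing with $\sum\lambda_k\ve_k=\infty$. If the variational inequality is
treated directly, the choice $\ve_k=k^{-\alpha}$ guarantees termination only for
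$\alpha\le1/2$. We leave the following questions open.
\begin{enumerate}
\item Truncations of example (c) in Section 2 show that $K_n$ cannot stay bounded as $n$
grows. The value given by our proof is very large. What is the true order of growth?
\item In Theorem \ref{negative} the dimension increases as $\alpha$ approaches $1/2$. What is
the critical exponent in a fixed dimension?
\item Theorem \ref{general} applies to any increasing family of convex penalty functions, but
it uses implicit steps. Does \eqref{mainineq} hold for the explicit methods of \cite{Solodov}
and \cite{LTVP}?
\end{enumerate}

\end{document}
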